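\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{A sharp threshold for the number of null space tunings\\ needed to recover a random sparse signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sparse recovery algorithms use the measurement matrix $A$ only through products with $A$, with $A^{\ast}$, or with the projection onto $\ker A$ (null space tunings). We study how many products are needed when the algorithm is otherwise arbitrary: adaptive, randomized, and with unlimited exact computation. The matrix is real and Gaussian, or more generally right rotation invariant, of size $M\times N$ with $M/N\to\delta\in(0,1)$. The signal has i.i.d.\ entries of finite variance, whose nonzero values have a density. Let $\delta_{\ast}$ be the recovery threshold of Bayesian approximate message passing (AMP). For $\delta<\delta_{\ast}$ we prove that every algorithm needs $\Omega(N)$ products to reach a small constant error, even without noise. For $\delta>\delta_{\ast}$, relative error $\epsilon$ is reached with $O(\log(1/\epsilon))$ products. We also determine the least asymptotic error after any fixed number of tunings. For Gaussian matrices with Gaussian noise, any signal law of finite variance, and all but countably many $\delta$, we show that $o(N)$ products with $A$ and $A^{\ast}$ cannot improve on the limiting error of Bayesian AMP. The known optimality theorems for first order methods cover a fixed number of Lipschitz iterations.
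\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Donoho} asks for a vector $x\in\R^{N}$ with $s$ nonzero entries, given the measurements
\begin{equation}\label{eq:model}
y=Ax,\qquad A\in\R^{M\times N},\quad M<N.
\end{equation}
For a generic matrix, almost every such vector is the unique sparsest solution of (\ref{eq:model}) as soon as $s<M$. This is the spark-level uniqueness of Lai, Li and Mondo \cite{LLM}. For Gaussian matrices, the known efficient methods stop well short of this level. This is so for convex relaxations, and also for greedy iterations such as iterative hard thresholding \cite{BD}, hard thresholding pursuit \cite{Foucart} and its graded version \cite{BFH}.

The null space tuning (NST) algorithms of Li, Liu and Mi \cite{LLMi} start from the least norm solution $x^{0}=A^{\ast}(AA^{\ast})^{-1}y$. They alternate between forming an approximation $u^{k}$ from the earlier iterates and restoring feasibility by
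\begin{equation}\label{eq:nst}
x^{k}=x^{0}+\PP u^{k},\qquad \PP=I-A^{\ast}(AA^{\ast})^{-1}A .
\end{equation}
Han, Li and Song \cite{HLS} form $u^{k}$ by keeping the $f(k)$ largest entries and feeding the contribution of the others back to them. They prove error bounds under restricted isometry conditions. Their experiments show that the choice of $f$ affects both the speed and the range of sparsities that can be recovered. Two questions follow. How fast can (\ref{eq:nst}) converge under the best possible rule for $u^{k}$? Can some rule approach the spark level with a moderate number of iterations? We answer both for random signals and rotation invariant matrices with $M/N\to\delta\in(0,1)$.

Approximate message passing \cite{DMM,BM} suggests what the answer should be. Let the entries of $x$ be independent copies of $X$, let $Z$ be an independent standard normal variable, and put
\[
\mmse(\lambda)=\E\Var\bigl(X\mid\sqrt{\lambda}X+Z\bigr),\qquad
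\delta_{\ast}=\sup_{\lambda>0}\lambda\mmse(\lambda).
\]
For Gaussian matrices, Bayesian AMP succeeds if $\delta>\delta_{\ast}$ and stalls if $\delta<\delta_{\ast}$ \cite{KMSSZ,DJM}. When the density $\rho=\Pr(X\neq0)$ satisfies $\rho<\delta<\delta_{\ast}$, the signal is determined by $y$ and yet AMP does not find it. This range is called the hard phase.

The rigorous evidence for hardness concerns restricted classes of methods. The closest work is that of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They prove that Bayesian AMP is optimal among first order methods with Lipschitz updates, when the number of iterations stays fixed as $N\to\infty$. Barriers for convex penalties are proved in \cite{CM}, and state evolution for iterations that solve convex subproblems is developed in \cite{CCPV}. Lower bounds against arbitrary algorithms that query matrix-vector products are known for other problems. They are logarithmic for spiked eigenvector problems \cite{SER} and linear for ill-conditioned least squares \cite{BHSW}. We know of no earlier lower bound at the threshold $\delta_{\ast}$ that covers arbitrary updates, or a number of products that is polynomial in $N$.

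To state the results, define
\begin{equation}\label{eq:se}
F(\lambda)=\frac{\delta}{1-\delta}\Bigl(\frac{1}{\mmse(\lambda)}-\lambda\Bigr),\qquad
\lambda_{0}=\frac{\delta}{(1-\delta)m_{2}},\qquad \lambda_{k+1}=F(\lambda_{k}),
\end{equation}
where $m_{2}=\E X^{2}$. Let $\psi_{\lambda}(r)=\E[X\mid X+Z/\sqrt{\lambda}=r]$, applied to vectors entrywise. Algorithm 1 is an iteration of the form (\ref{eq:nst}). It is not new: it is the noiseless case of turbo compressed sensing, also known as orthogonal or vector AMP \cite{MYP,MP,RSF,Tak20}.

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}\quad NST with posterior means\\
\hline
{\bf Input:} $x^{0}$, $\delta$, the law of $X$;\quad {\bf Initialize:} $u^{0}=0$;\\
{\bf For} $k=0,1,2,\dots$ {\bf do}\\
\qquad $r^{k}=u^{k}+(x^{k}-u^{k})/\delta$;\\
\qquad $\widehat{x}^{k}=\psi_{\lambda_{k}}(r^{k})$\quad (the output after $k$ tunings);\\
\qquad $u^{k+1}=(\widehat{x}^{k}-\alpha_{k}r^{k})/(1-\alpha_{k})$, where $\alpha_{k}=\lambda_{k}\mmse(\lambda_{k})$;\\
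\qquad $x^{k+1}=x^{0}+\PP u^{k+1}$;\\
{\bf end for}\\
\hline
\end{tabular}
\end{center}

Our main contribution is a converse that places no restriction on the computation between products. In the first two statements below, $A$ is right rotation invariant, $m_{2}<\infty$, and the law of $X$ has a nonzero absolutely continuous part.
\begin{enumerate}
\item If $\lambda\mmse(\lambda)>\delta$, then for every $\epsilon>0$, reaching mean square error $\mmse(\lambda)-\epsilon$ takes $\Omega(N)$ products with $A$, $A^{\ast}$ or $\PP$ (Theorem \ref{th:lower}). For sparse signals whose nonzero values have a density, the number of products thus jumps from $O(\log(1/\epsilon))$ above $\delta_{\ast}$ to $\Theta(N)$ in the hard phase (Theorem \ref{th:sharp}). Up to a constant factor, one must then pay as much as for reading the whole matrix.
\item For every fixed $k$, the least asymptotic mean square error after $k$ tunings is exactly $\mmse(\lambda_{k})$ (Theorem \ref{th:lower} and Lemma \ref{le:se}).
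\item For Gaussian $A$, Gaussian noise and any law with $m_{2}<\infty$, improving on Bayesian AMP takes $\Omega(N)$ products with $A$ and $A^{\ast}$, for all but countably many $\delta$ (Theorem \ref{th:noise} and Remark \ref{re:amp}).
\end{enumerate}
These bounds count products and use no complexity assumption. They do not exclude polynomial time algorithms that read a constant fraction of the columns of $A$.

The proof follows the distance from $x$ to the span of all vectors seen so far. Each tuning adds two directions to this span, one chosen by the algorithm and one random. An exact identity shows that the random direction accounts for a fraction close to $\delta$ of the gain in inverse squared distance, whatever was chosen. A change of measure then replaces all random directions at once by a single observation of $x$ in Gaussian noise. Its cost is $e^{o(N)}$ for $o(N)$ tunings, whereas beating the Bayes error of that observation has probability $e^{-\Omega(N)}$. The reduction of iterates to Gaussian observations appears in \cite{MW} for a fixed number of Lipschitz steps. The change of measure is what removes both restrictions.

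The following notation is used. The norm $\|\cdot\|$ is Euclidean, $x_{T}$ is the restriction of $x$ to an index set $T$, and $T^{c}$ is the complement of $T$. The orthogonal projection onto a subspace $H$ is $P_{H}$. We write $\cN=\ker A$ and $d=N-M$. The area of the unit sphere of $\R^{n}$ is $\omega_{n}$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$, uniformly over the algorithms considered.

\section{Main results}

\subsection{The model and preliminary facts}

\begin{definition}\label{de:alg}
Let $M/N\to\delta\in(0,1)$. The random matrix $A\in\R^{M\times N}$ has rank $M$, is independent of $x$, and has the same law as $AO$ for every orthogonal $O$.

An algorithm with $k$ tunings receives $x^{0}=x-\PP x$. It chooses $k$ vectors $u$ one after another, receives $\PP u$ after each choice, and outputs $\widehat{x}$. Each choice and the output are arbitrary Borel functions of the data received so far and of an independent random seed.

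An algorithm with $k$ products is defined in the same way, except that it receives $y$ and $AA^{\ast}$ at the start, and each query may be a product with $A$, $A^{\ast}$ or $\PP$.
\end{definition}

Gaussian matrices and uniformly random Parseval frames satisfy the assumption on $A$. In every case $\cN$ is a uniformly random subspace of dimension $d$. To treat noise later, we allow slightly more than i.i.d.\ entries.

\begin{definition}\label{de:sig}
A signal is admissible if its entries are independent and $\{1,\dots,N\}$ is split into a fixed number of deterministic blocks, of positive limiting proportions, with the following properties. On each block the entries have a common law, which has finite second moment and does not depend on $N$. At least one of these laws has a nonzero absolutely continuous part.

Write $\mmse_{i}$ for the function $\mmse$ of $x_{i}$, and $\cM_{J}(\lambda)=\sum_{i\in J}\mmse_{i}(\lambda)$. In (\ref{eq:se}), $\mmse$ and $m_{2}$ now denote the limiting averages of $\mmse_{i}$ and $\E x_{i}^{2}$.
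\end{definition}

The next lemma is the usual conditioning principle for invariant ensembles; compare \cite{BM,RSF,BHSW}.

\begin{lemma}\label{le:cond}
Let $\cN$ be a uniformly random subspace of a Euclidean space, with projection $\PP$. Let $K$ be the span of finitely many adaptive queries and their images under $\PP$. Then $K$ is invariant under $\PP$, and the answers determine $\PP$ on $K$. Given the answers, $\cN\cap K^{\perp}$ is a uniformly random subspace of $K^{\perp}$.

Let this subspace have dimension $d'\geq1$ and codimension $M'\geq1$ in $K^{\perp}$. For a further unit query $u\in K^{\perp}$, the number $p=\|\PP u\|^{2}$ has law $\mathrm{Beta}(d'/2,M'/2)$. The direction of $\PP u-pu$ is uniform in $K^{\perp}\cap u^{\perp}$ and independent of $p$.
\end{lemma}

\begin{proof}
The assertions about $K$ follow from $\PP^{2}=\PP$. For a single unit query $u$, the number $p$ is distributed as the squared norm of a fixed projection of a random unit vector, which is a beta variable. The law of $\cN$ is invariant under the orthogonal maps that fix $u$. This gives the law of the direction. It also shows that the conditional law of $\cN$ given $\PP u$ is invariant under the orthogonal maps that fix both $u$ and $\PP u$. Now repeat the argument in the orthogonal complement of these two vectors.
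\end{proof}

\begin{lemma}\label{le:sim}
For every algorithm with $k$ products there is an algorithm with $k$ tunings that gives the same joint law of $(x,\widehat{x})$.
\end{lemma}

\begin{proof}
Write $A=(AA^{\ast})^{1/2}O$. By invariance, $O$ is a uniformly random matrix with orthonormal rows, independent of $AA^{\ast}$. Given $\cN$, it is a uniformly random isometry from $\cN^{\perp}$ onto $\R^{M}$, extended by zero. The simulator draws $AA^{\ast}$ itself and generates the isometry only where it is needed, as in \cite{Lu}. Suppose that the isometry is already defined from $V\subset\cN^{\perp}$ onto $V'\subset\R^{M}$.

To compute $Ou$, obtain $u-\PP u$ by one tuning. If its component orthogonal to $V$ is nonzero, map the direction of that component to a uniformly random unit vector orthogonal to $V'$. The vector $y$ is produced from $x^{0}$ in the same way, without a tuning. To compute $O^{\ast}$ on a unit vector orthogonal to $V'$, draw a standard Gaussian vector $g$, obtain $g-\PP g$ by one tuning, and normalize its component orthogonal to $V$. The result is uniform on the unit sphere of $\cN^{\perp}\cap V^{\perp}$. Thus every answer has the correct conditional law.
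\end{proof}

Each function $\mmse_{i}$ is continuous and nonincreasing on $[0,\infty)$; see \cite{GWSV}. For an admissible signal, $\mmse$ is positive.

\begin{lemma}\label{le:mmse}
Let $x$ be admissible.

(a) $F$ is continuous and nondecreasing, and $\lambda_{0}\leq F(0)$. The difference $F(\lambda)-\lambda$ has the sign of $\delta-\lambda\mmse(\lambda)$.

(b) For every $\epsilon>0$ there is $c_{0}\in(0,1)$ with the following property. Let $\lambda\leq1/\epsilon$, let $z$ be an independent standard Gaussian vector, and let $v$ be computed from $\sqrt{\lambda}x+z$ and an independent seed. Then for every fixed index set $J$,
\[
\Pr\bigl(\|(x-v)_{J}\|^{2}\leq\cM_{J}(\lambda)-\epsilon N\bigr)\leq e^{-c_{0}N}.
\]
\end{lemma}

\begin{proof}
(a) An observation with parameter $\lambda+t$ is equivalent to two observations with parameters $\lambda$ and $t$ and independent noises. Combining the posterior mean from the first linearly with the second gives
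\[
\mmse(\lambda+t)\leq\min_{a}\bigl(a^{2}\mmse(\lambda)+(1-a)^{2}/t\bigr)=\bigl(1/\mmse(\lambda)+t\bigr)^{-1}.
\]
So $F$ is nondecreasing. The other claims follow from $\mmse(0)\leq m_{2}$ and
\[
F(\lambda)-\lambda=\frac{\delta-\lambda\mmse(\lambda)}{(1-\delta)\mmse(\lambda)}.
\]

(b) An observation can be simulated from one with a larger parameter. By uniform continuity of the $\mmse_{i}$, it suffices to treat finitely many values of $\lambda$, and hence a single one. Put $Y_{i}=\sqrt{\lambda}x_{i}+z_{i}$ and
\[
\phi_{i}(b)=\E\min_{a\in[-\infty,\infty]}\E\Bigl[\frac{1-e^{-b(x_{i}-a)^{2}}}{b}\Bigm|Y_{i}\Bigr],\qquad b>0.
\]
The inner expectation is continuous in $a$ on the compact interval $[-\infty,\infty]$. It increases to $\E[(x_{i}-a)^{2}\mid Y_{i}]$ as $b\downarrow0$, so its minimum increases to $\Var(x_{i}\mid Y_{i})$. By monotone convergence there is $b>0$ with $\phi_{i}(b)\geq\mmse_{i}(\lambda)-\epsilon/2$ for all $i$. Given $Y$ and the seed, the $x_{i}$ are independent. Hence
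\[
\E e^{-b\|(x-v)_{J}\|^{2}}\leq\prod_{i\in J}\bigl(1-b\phi_{i}(b)\bigr)\leq e^{-b\cM_{J}(\lambda)+b\epsilon N/2},
\]
and Markov's inequality gives the bound $e^{-b\epsilon N/2}$.
\end{proof}

\subsection{The geometry of a sequence of tunings}

In this subsection the algorithm is deterministic, the signal has a Lebesgue density, and $l+2<\min(M,d)$.

The algorithm already knows $\PP$ on the span of $x^{0}$ and of its earlier queries and answers. We may therefore replace each query by its normalized component orthogonal to this span. If that component is zero, we use any unit vector orthogonal to the span, chosen measurably. This produces an orthonormal sequence $e_{1},e_{2},\dots$ in which $e_{2j}$ is the $j$th query and
\[
x^{0}=Re_{1}\quad(R>0),\qquad \PP e_{2j}=p_{j}e_{2j}+\sqrt{p_{j}(1-p_{j})}\,e_{2j+1}.
\]
The transcript after $l$ tunings is $\cT_{l}=(R,p_{1},\dots,p_{l},e_{1},\dots,e_{2l+1})$. It determines $e_{2l+2}$. An output made after $l$ tunings is treated as the next query, so it lies in $\spn(e_{1},\dots,e_{2l+2})$.

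The vectors $n_{0}=e_{1}$ and $n_{j}=\sqrt{1-p_{j}}\,e_{2j}-\sqrt{p_{j}}\,e_{2j+1}$ are orthonormal and belong to $\cN^{\perp}$. With $U=[n_{0},\dots,n_{l}]$, the signal therefore lies in the affine space
\[
\cA_{l}=\{x\in\R^{N}:U^{\ast}(x-Re_{1})=0\}.
\]
For any $x$, put
\[
D_{j}=\frac1N\dist\bigl(x,\spn(e_{1},\dots,e_{j})\bigr)^{2},\qquad D_{0}=\frac{\|x\|^{2}}{N}.
\]

Let $Q_{R}$ be the law of a run without a signal: $e_{1}$ is a uniformly random unit vector, $\cN$ is uniformly random in $e_{1}^{\perp}$, and the algorithm is given $Re_{1}$. By Lemma \ref{le:cond}, under $Q_{R}$ the $p_{j}$ are independent, with
\begin{equation}\label{eq:nullp}
1-p_{j}\sim\mathrm{Beta}\bigl((M-j)/2,\,(d-j+1)/2\bigr).
\end{equation}
Given all the $p_{j}$, each $e_{2j}$ is a function of the preceding vectors, and each $e_{2j+1}$ is uniform among the unit vectors orthogonal to the preceding ones.

\begin{lemma}\label{le:change}
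If the signal has density $\varphi$, then for every Borel function $\Phi\geq0$,
\[
\E\,\Phi(\cT_{l},x)=\int_{0}^{\infty}\E_{Q_{R}}\int_{\cA_{l}}\Phi(\cT_{l},x)\,W\,\varphi(x)\,dx\,dR,
\]
where $dx$ is Lebesgue measure on $\cA_{l}$ and
\begin{equation}\label{eq:W}
W=\frac{\omega_{M}\,\omega_{d-l}}{\omega_{N-2l-1}}\,R^{M-1}\,(ND_{2l+1})^{-(M-l-1)/2}.
\end{equation}
In particular, $R>0$, $0<p_{j}<1$ and $D_{2l+1}>0$ almost surely.
\end{lemma}

\begin{proof}
For fixed $\cN$, write $x=x^{0}+h$ with $x^{0}\in\cN^{\perp}$ and $h\in\cN$, and use polar coordinates for $x^{0}$. The run depends only on $(x^{0},\cN)$, so
\[
\E\,\Phi=\omega_{M}\int_{0}^{\infty}R^{M-1}\,\E_{Q_{R}}\int_{\cN}\Phi(\cT_{l},Re_{1}+h)\,\varphi(Re_{1}+h)\,dh\,dR .
\]
This already shows that runs with $R=0$ or $p_{j}\in\{0,1\}$ have probability zero. Given $\cT_{l}$, Lemma \ref{le:cond} gives $\cN=V\oplus\cN'$. Here $V=\spn(\PP e_{2},\PP e_{4},\dots,\PP e_{2l})$, and $\cN'$ is a uniformly random subspace of dimension $d-l$ in $H=\{e_{1},\dots,e_{2l+1}\}^{\perp}$. Polar coordinates in $\cN'$ and in $H$ give, for $g\geq0$,
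\[
\E\int_{\cN'}g(h)\,dh=\frac{\omega_{d-l}}{\omega_{N-2l-1}}\int_{H}g(h)\,\|h\|^{-(M-l-1)}\,dh .
\]
Finally, $\cA_{l}=Re_{1}+V+H$ and $\|P_{H}x\|^{2}=ND_{2l+1}$.
\end{proof}

For $x\in\cA_{l}$ with $D_{2l+1}>0$, define
\[
\beta_{0}=1-\frac{D_{1}}{D_{0}},\qquad t_{j}=1-\frac{D_{2j}}{D_{2j-1}},\qquad \beta_{j}=\frac{1-p_{j}}{1-t_{j}}\qquad(1\leq j\leq l).
\]

\begin{lemma}\label{le:harm}
With the convention $1/D_{-1}=0$,
\begin{align}
\frac{D_{2j}}{D_{2j+1}}&=1+\frac{\beta_{j}t_{j}}{1-\beta_{j}} &&(1\leq j\leq l),\label{eq:ratio}\\
\frac{1}{D_{2j+1}}-\frac{1}{D_{2j}}&=\beta_{j}\Bigl(\frac{1}{D_{2j+1}}-\frac{1}{D_{2j-1}}\Bigr) &&(0\leq j\leq l).\label{eq:harm}
\end{align}
When $x$ is the true signal, $\beta_{j}\sim\mathrm{Beta}((M-j)/2,(d-j)/2)$, whatever the algorithm.
\end{lemma}

\begin{proof}
For $j=0$, (\ref{eq:harm}) is the definition of $\beta_{0}$. For $j\geq1$, the relation $\langle n_{j},x\rangle=0$ gives
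\[
\langle e_{2j},x\rangle^{2}+\langle e_{2j+1},x\rangle^{2}=\langle e_{2j},x\rangle^{2}/p_{j}.
\]
Hence $D_{2j+1}=D_{2j-1}(1-t_{j}/p_{j})$. Since $p_{j}-t_{j}=(1-t_{j})(1-\beta_{j})$, we obtain
\[
\frac{1-\beta_{j}}{D_{2j+1}}=\frac{p_{j}}{D_{2j}}=\frac{1-\beta_{j}+\beta_{j}t_{j}}{D_{2j}}=\frac{1}{D_{2j}}-\frac{\beta_{j}}{D_{2j-1}} .
\]
This proves (\ref{eq:ratio}) and (\ref{eq:harm}).

Now condition on the true signal $x$ and regard it as a query made before all others. The claim for $\beta_{0}=\|x-\PP x\|^{2}/\|x\|^{2}$ follows from Lemma \ref{le:cond}. For $j\geq1$, let $H=\{e_{1},\dots,e_{2j-1}\}^{\perp}$ and $K=\spn(x,e_{1},\dots,e_{2j-1})$. The vector $h=P_{H}x=P_{H}\PP x$ lies in $\cN$, because $P_{H}$ commutes with $\PP$. So $K$ meets each of $\cN$ and $\cN^{\perp}$ in dimension $j$. Write
\[
e_{2j}=\pm\sqrt{t_{j}}\,h/\|h\|+\sqrt{1-t_{j}}\,u
\]
with a unit vector $u\in K^{\perp}$. Then $1-p_{j}=(1-t_{j})\|u-\PP u\|^{2}$. Thus $\beta_{j}=\|u-\PP u\|^{2}$, and Lemma \ref{le:cond} applies.
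\end{proof}

The space $\cA_{l}$ is defined by $l+1$ exact linear equations, and one exact equation can in principle reveal a great deal. The next estimate will limit this effect.

\begin{lemma}\label{le:det}
Fix a sufficiently small $\eta>0$ and an integer $r\geq1$. Let $B$ be a fixed set of $\lceil\eta^{2}N\rceil$ indices, and let $U_{B}$ consist of the rows of $U$ indexed by $B$. For large $N$, all $R>0$ and all $l\leq\eta^{3}N$,
\[
\bigl(\E_{Q_{R}}\det(U_{B}^{\ast}U_{B})^{-r}\bigr)^{1/(2r)}\leq e^{\eta N}.
\]
\end{lemma}

\begin{proof}
Let $V_{j}$ be the space of vectors supported on $B$ and orthogonal to $e_{1},\dots,e_{2j}$. Its dimension is at least $|B|-2j$. It is orthogonal to the restrictions to $B$ of $n_{0},\dots,n_{j-1}$ and $e_{2j}$. So the distance of $(n_{j})_{B}$ from the span of the earlier columns of $U_{B}$ is at least $\sqrt{p_{j}}\,\|P_{V_{j}}e_{2j+1}\|$, where $p_{0}=1$. Therefore
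\[
\det(U_{B}^{\ast}U_{B})\geq\prod_{j=0}^{l}p_{j}\,\|P_{V_{j}}e_{2j+1}\|^{2}.
\]
Given the past, the two factors with index $j$ are independent beta variables, apart from $p_{0}$. A $\mathrm{Beta}(a/2,(n-a)/2)$ variable with $a>2r$ has negative moment of order $r$ equal to $\prod_{i=1}^{r}(n-2i)/(a-2i)$. Here $n\leq N$ and $a-2r\geq\eta^{2}N/2$. The left side of the claim is thus at most $(2/\eta^{2})^{l+1}\leq e^{\eta N}$.
\end{proof}

\subsection{Comparison with one Gaussian observation}

We first bound the probability that a sequence of directions generated without the signal fits the signal by chance.

\begin{lemma}\label{le:ld}
Let $x$ be admissible and $0<\epsilon<1$. There are $c_{0}\in(0,1)$ and $C$ such that the following holds for all $\eta\in(0,1/2)$ and odd $k\leq\eta N$.

Let $e_{1},\dots,e_{k+1}$ be an orthonormal sequence independent of $x$. For odd $j$, let $e_{j}$ be conditionally uniform among the unit vectors orthogonal to the preceding ones. For even $j$, let it be a function of the preceding ones. Fix $J$, $a\in\R^{k}$, $\theta\in\R^{k+1}$ and $\Delta_{0}\leq1/\epsilon$. Put $\Delta_{j}=\Delta_{0}-\frac1N\sum_{i\leq j}a_{i}^{2}$, assume $\Delta_{k}\geq\epsilon$, and set
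\[
\Gamma=\sum_{j\ \mathrm{odd}}\Bigl(\frac{1}{\Delta_{j}}-\frac{1}{\Delta_{j-1}}\Bigr),\qquad
\cI=\frac12\sum_{j\ \mathrm{odd}}\log\frac{\Delta_{j-1}}{\Delta_{j}} .
\]
Then the probability that both
\begin{gather}
\bigl|\|x\|^{2}-N\Delta_{0}\bigr|\leq\eta N,\qquad \sum_{j\leq k}\bigl(\langle e_{j},x\rangle-a_{j}\bigr)^{2}\leq\eta^{2}N,\label{eq:fit}\\
\Bigl\|\Bigl(x-\sum_{j\leq k+1}\theta_{j}e_{j}\Bigr)_{J}\Bigr\|^{2}\leq\cM_{J}(\Gamma)-\epsilon N\label{eq:beat}
\end{gather}
hold is at most $\exp(-N(\cI+c_{0}-C\eta))$.
\end{lemma}

\begin{proof}
For odd $j$ put $\mu_{j}=a_{j}/\sqrt{N\Delta_{j-1}\Delta_{j}}$, so that $\sum_{j\ \mathrm{odd}}\mu_{j}^{2}=\Gamma\leq1/\epsilon$. Define a second experiment with the same law of $x$ and the same rules for even $j$. For odd $j$, draw $g_{j}=\mu_{j}x+z_{j}$ with a fresh standard Gaussian vector $z_{j}$. Let $e_{j}$ be the normalized projection of $g_{j}$ onto $H_{j}=\{e_{1},\dots,e_{j-1}\}^{\perp}$.

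In the second experiment $\sum\theta_{j}e_{j}$ is a function of the $g_{j}$. Together, these are equivalent to one Gaussian observation of $x$ with parameter $\Gamma$, since $\sum\mu_{j}g_{j}$ is a sufficient statistic. By Lemma \ref{le:mmse}(b), the event (\ref{eq:beat}) has probability at most $e^{-c_{0}N}$ there. It remains to show that, on (\ref{eq:fit}), the density of the second law of $(x,e_{1},\dots,e_{k+1})$ with respect to the first is at least $\exp(N(\cI-C\eta))$.

This density is $\prod_{j\ \mathrm{odd}}L_{j}$, where
\[
L_{j}=\E_{\chi}\exp\Bigl(\chi\mu_{j}\langle e_{j},x\rangle-\tfrac12\mu_{j}^{2}\|P_{H_{j}}x\|^{2}\Bigr)
\]
and $\chi$ is the norm of a standard Gaussian vector of dimension $n=N-j+1$. The relative entropy of the law of $\sigma\chi$ with respect to that of $\chi$ is $\frac n2(\sigma^{2}-1-\log\sigma^{2})$. By Jensen's inequality and $n\leq N$, for every real $b$ and $\sigma>0$,
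\[
\log\E e^{b\chi}\geq b\,\sigma\,\E\chi-\tfrac N2(\sigma^{2}-1-\log\sigma^{2}).
\]
Take $\sigma^{2}=\Delta_{j-1}/\Delta_{j}$. Then $\sigma\mu_{j}=a_{j}/(\sqrt{N}\Delta_{j})$ and $N(\sigma^{2}-1)=a_{j}^{2}/\Delta_{j}=N\mu_{j}^{2}\Delta_{j-1}$. Consequently,
\[
\log L_{j}\geq\frac N2\log\frac{\Delta_{j-1}}{\Delta_{j}}
+\frac{a_{j}}{\Delta_{j}}\Bigl(\frac{\E\chi}{\sqrt N}\langle e_{j},x\rangle-a_{j}\Bigr)
-\frac{\mu_{j}^{2}}{2}\bigl(\|P_{H_{j}}x\|^{2}-N\Delta_{j-1}\bigr).
\]
Sum over odd $j$ on the event (\ref{eq:fit}). The first terms give $N\cI$. Since $\sqrt{n-1}\leq\E\chi\leq\sqrt n$, we have $|\E\chi/\sqrt{N}-1|\leq\eta$. Together with $\|a\|^{2}\leq N/\epsilon$ and the Cauchy--Schwarz inequality, this shows that the second terms sum to $O(\eta N)$. In the third terms each bracket is $O(\eta N)$, and $\sum\mu_{j}^{2}\leq1/\epsilon$.
\end{proof}

The following lemma is the main step. It says that after $l$ tunings the algorithm can do no better than with one Gaussian observation of parameter $\delta/D_{2l+1}$.

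\begin{lemma}\label{le:key}
Let $\bar{x}$ be admissible. Let the signal be $x=\bar{x}+w$, where $w$ is independent and uniform on $[-\tau,\tau]^{N}$, with $0<\tau\leq N^{-1/2}$. For every $\epsilon>0$ there is $c>0$ such that, for each deterministic algorithm and each fixed $J$, the following holds with high probability, uniformly in $\tau$ and $J$. For all $l\leq cN$ with $D_{2l+1}\geq\epsilon$, and all $v\in\spn(e_{1},\dots,e_{2l+2})$ with $\|v\|^{2}\leq N/\epsilon$,
\begin{equation}\label{eq:key}
\|(x-v)_{J}\|^{2}\geq\cM_{J}(\delta/D_{2l+1})-\epsilon N .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\epsilon<\min(1,1/(2m_{2}))$. We take $c=\eta^{3}$, where $\eta>0$ is small and is fixed at the end. The constants $C$, $c_{0}$ and those in $O(\cdot)$ depend on $\epsilon$, $\delta$ and the signal laws, but not on $\eta$, $\tau$ or the algorithm. The dimension $N$ is large in terms of $\eta$.

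\medskip\noindent\emph{Step 1: discretization.}
By the law of large numbers, Lemma \ref{le:harm} and the exponential concentration of beta variables, with high probability $D_{0}\leq1/\epsilon$ and $|\beta_{j}-\delta|\leq\eta$ for all $j\leq cN$. Fix $l\leq cN$. Call a triple $(\cT_{l},x,\theta)$, with $x\in\cA_{l}$ and $\theta\in\R^{2l+2}$, \emph{bad} if
\[
\epsilon\leq D_{2l+1}\leq D_{0}\leq1/\epsilon,\qquad \max_{0\leq j\leq l}|\beta_{j}-\delta|\leq\eta,\qquad\|\theta\|^{2}\leq N/\epsilon,
\]
and $v=\sum\theta_{j}e_{j}$ violates (\ref{eq:key}). Its \emph{profile} is
\[
\bigl(\|x\|,\ \langle e_{1},x\rangle,\dots,\langle e_{2l+1},x\rangle,\ \theta\bigr)\in\R^{4l+4}.
\]
The profiles lie in a ball of radius $C\sqrt N$. Cover it by at most $(C/\eta)^{4l+4}\leq e^{\eta N}$ closed cells of diameter $\eta\sqrt N$.

Fix a cell that contains the profile of a bad triple. Fix one such triple and mark its quantities with a superscript $\circ$. Let $\mathcal{E}$ be the set of pairs $(\cT_{l},x)$ that belong to some bad triple with profile in this cell. On $\mathcal{E}$ we have $D_{j}=D_{j}^{\circ}+O(\eta)$ for $j\leq2l+1$, and hence
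\begin{equation}\label{eq:ppin}
1-p_{j}=\delta(1-t_{j}^{\circ})+O(\eta)\qquad(1\leq j\leq l).
\end{equation}
Define $\Gamma$ and $\cI$ as in Lemma \ref{le:ld}, with $k=2l+1$, $a_{j}=\langle e_{j}^{\circ},x^{\circ}\rangle$ and $\Delta_{j}=D_{j}^{\circ}$. The brackets on the right of (\ref{eq:harm}) are nonnegative and telescope, so
\begin{equation}\label{eq:snr}
\Gamma=\delta/D_{2l+1}^{\circ}+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 2: the weight.}
We have $R^{2}=N\beta_{0}D_{0}$, $D_{1}=(1-\beta_{0})D_{0}$, and $\log\omega_{n}=\frac n2\log(2\pi e/n)+O(\log N)$. The powers of $N$ in (\ref{eq:W}) cancel up to a factor $N^{O(1)}$. So on $\mathcal{E}$,
\begin{align*}
\frac1N\log W&=-\frac{\delta}{2}\log\delta-\frac{1-\delta}{2}\log(1-\delta)+\frac{\delta}{2}\log\frac{\delta D_{0}}{D_{2l+1}}+O(\eta)\\
&=\frac12\log\frac{D_{0}^{\circ}}{D_{1}^{\circ}}+\frac{\delta}{2}\log\frac{D_{1}^{\circ}}{D_{2l+1}^{\circ}}+O(\eta).
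\end{align*}
Put
\[
\kappa(t)=-\frac{\delta}{2}\log(1-t)-\frac{1-\delta}{2}\log\Bigl(1+\frac{\delta t}{1-\delta}\Bigr).
\]
By (\ref{eq:ratio}), for $1\leq j\leq l$,
\[
\frac{\delta}{2}\log\frac{D_{2j-1}^{\circ}}{D_{2j+1}^{\circ}}=\frac12\log\frac{D_{2j}^{\circ}}{D_{2j+1}^{\circ}}+\kappa(t_{j}^{\circ})+O(\eta t_{j}^{\circ}).
\]
Moreover $0\leq t_{j}^{\circ}\leq1-\epsilon^{2}$, and $\sum_{j}t_{j}^{\circ}\leq\log(D_{0}^{\circ}/D_{2l+1}^{\circ})\leq C$. Summing over $j$ gives, on $\mathcal{E}$,
\begin{equation}\label{eq:weight}
W\leq e^{N(\Xi+C\eta)},\qquad\text{where}\quad \Xi=\cI+\sum_{j=1}^{l}\kappa(t_{j}^{\circ})\leq C .
\end{equation}

\medskip\noindent\emph{Step 3: the exact linear equations.}
One of the signal laws is a mixture in which a law $\nu$ with bounded density and bounded support has positive weight. Generate the entries of that block by first choosing the component. Let $B$ consist of the first $\lceil\eta^{2}N\rceil$ indices at which $\nu$ is chosen. For small $\eta$ this set exists with high probability. We discard, once and for all, the event that it does not.

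Given $(B,\bar{x}_{B^{c}})$, the signal has a density $\varphi(x)=\varphi_{1}(x_{B^{c}})\varphi_{2}(x_{B})$. Here $\varphi_{2}\leq C^{|B|}$, and $\varphi_{2}$ is supported in a ball of radius $C\sqrt{|B|}$. A ball of radius $b$ has volume at most $e^{\pi b^{2}}$ in every dimension. So the integral of $\varphi_{2}$ over any affine subspace is at most $e^{C|B|}$. A linear change of variables now gives
\begin{equation}\label{eq:slice}
\int_{\cA_{l}}\varphi=\det(U_{B}^{\ast}U_{B})^{-1/2}\int\varphi_{1}(x_{B^{c}})\Bigl(\int_{\{x_{B}\,:\,x\in\cA_{l}\}}\varphi_{2}\Bigr)dx_{B^{c}}
\leq e^{C|B|}\det(U_{B}^{\ast}U_{B})^{-1/2}.
\end{equation}

Every point $x$ in the support of $\varphi$ is within $C\eta\sqrt N$ of $\bar{x}$, whatever the value of $\bar{x}_{B}$. Suppose that $(\cT_{l},x)\in\mathcal{E}$ for one such point. Then the following event $\cF$, which depends only on $(\cT_{l},\bar{x})$, occurs:
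\begin{itemize}
\item the $p_{j}$ satisfy (\ref{eq:ppin});
\item $\bar{x}$ satisfies (\ref{eq:fit}) with $C\eta$ in place of $\eta$;
\item $\bar{x}$ satisfies (\ref{eq:beat}) with $\theta^{\circ}$ and $\epsilon/2$ in place of $\theta$ and $\epsilon$.
\end{itemize}
The last item holds for small $\eta$ by (\ref{eq:snr}) and the uniform continuity of the $\mmse_{i}$.

Apply Lemma \ref{le:change} given $(B,\bar{x}_{B^{c}})$, use (\ref{eq:weight}) and (\ref{eq:slice}), and average over $(B,\bar{x})$. Since $R\leq\sqrt{N/\epsilon}$ on $\mathcal{E}$, we get
\[
\Pr(\mathcal{E},\ B\text{ exists})\leq e^{N(\Xi+C\eta)}\sup_{R}\E_{Q_{R}}\bigl[\det(U_{B}^{\ast}U_{B})^{-1/2};\ \cF,\ B\text{ exists}\bigr].
\]
On the right, $(B,\bar{x})$ has its original law and is \emph{independent} of the run. H\"older's inequality and Lemma \ref{le:det}, with $r=\lceil1/\eta\rceil$, yield
\begin{equation}\label{eq:holder}
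\Pr(\mathcal{E},\ B\text{ exists})\leq e^{N(\Xi+C\eta)}\sup_{R}Q_{R}(\cF)^{1-\eta}.
\end{equation}

\medskip\noindent\emph{Step 4: the probability of $\cF$.}
By (\ref{eq:nullp}) and Stirling's formula, a given $p_{j}$ satisfies (\ref{eq:ppin}) with probability at most $\exp(-N(\kappa(t_{j}^{\circ})-C\eta))$. We use this bound only for the indices with $t_{j}^{\circ}\geq\sqrt{\eta}$, of which there are at most $C/\sqrt{\eta}$. Since $0\leq\kappa(t)\leq Ct^{2}$ on $[0,1-\epsilon^{2}]$, the other indices contribute at most $C\sqrt{\eta}$ to $\sum\kappa(t_{j}^{\circ})$. By independence, (\ref{eq:ppin}) holds for all $j$ with probability at most
\[
\exp\Bigl(-N\Bigl(\sum_{j}\kappa(t_{j}^{\circ})-C\sqrt{\eta}\Bigr)\Bigr).
\]
Given the $p_{j}$, Lemma \ref{le:ld} bounds the probability of the other two conditions by $\exp(-N(\cI+c_{0}-C\eta))$. Hence
\[
Q_{R}(\cF)\leq\exp\bigl(-N(\Xi+c_{0}-C\sqrt{\eta})\bigr).
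\]
In (\ref{eq:holder}) the two terms $\Xi$ cancel up to $O(\eta)$, which leaves $\exp(-N(c_{0}-C\sqrt{\eta}))$. The sum over the cells and over $l$ is at most $e^{-c_{0}N/2}$ once $\eta$ is small enough.
\end{proof}

\subsection{Lower bounds for all algorithms}

\begin{theorem}\label{th:lower}
Let $A$ be as in Definition \ref{de:alg}, let $x$ be admissible, and let $\epsilon>0$.

(i) Suppose that $\lambda\mmse(\lambda)>\delta$. There is $c>0$ such that every algorithm with at most $cN$ tunings or products satisfies, with high probability,
\[
\frac1N\|\widehat{x}-x\|^{2}\geq\mmse(\lambda)-\epsilon .
\]
More generally, for each fixed $J$, with high probability $\|(\widehat{x}-x)_{J}\|^{2}\geq\cM_{J}(\lambda)-\epsilon N$.

(ii) For fixed $k\geq0$, every algorithm with $k$ tunings or products satisfies, with high probability,
\[
\frac1N\|\widehat{x}-x\|^{2}\geq\mmse(\lambda_{k})-\epsilon .
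\]
\end{theorem}

\begin{proof}
By Lemma \ref{le:sim} and by conditioning on the seed, it suffices to treat deterministic algorithms with tunings. We first give the proof when the signal is perturbed as in Lemma \ref{le:key}, with bounds that are uniform in $\tau$.

Put $\Lambda_{l}=\delta/D_{2l+1}$. By (\ref{eq:harm}),
\[
\Lambda_{0}=\frac{\delta}{(1-\beta_{0})D_{0}},\qquad
\Lambda_{l+1}=\frac{\delta/D_{2l+2}-\beta_{l+1}\Lambda_{l}}{1-\beta_{l+1}} .
\]
Fix $\lambda<\infty$ and $\zeta>0$. Apply Lemma \ref{le:key} with a small parameter $\epsilon'$, the full index set, and $v$ the projection of $x$ onto $\spn(e_{1},\dots,e_{2l+2})$. It gives $D_{2l+2}\geq\mmse(\Lambda_{l})-2\epsilon'$ whenever $\Lambda_{l}\leq\lambda$. By Lemma \ref{le:harm}, all $\beta_{j}$ with $j\leq cN+1$ are within $\epsilon'$ of $\delta$ with high probability, if $c$ is small. Since $\mmse\geq\mmse(\lambda)>0$ on $[0,\lambda]$, a small enough $\epsilon'$ gives, with high probability,
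\begin{equation}\label{eq:onestep}
\Lambda_{0}\leq\lambda_{0}+\zeta,\qquad
\Lambda_{l+1}\leq F(\Lambda_{l})+\zeta\quad\text{for all }l\leq cN\text{ with }\Lambda_{l}\leq\lambda .
\end{equation}

In case (i), Lemma \ref{le:mmse}(a) gives $\lambda_{0}\leq F(0)\leq F(\lambda)<\lambda$. Take $\zeta=\lambda-F(\lambda)$. As $F$ is nondecreasing, (\ref{eq:onestep}) and induction show that $\Lambda_{l}\leq\lambda$ for all $l\leq cN$. In case (ii), take $\lambda>\lambda_{k}$ arbitrarily close to $\lambda_{k}$. By continuity and monotonicity of $F$, a small enough $\zeta$ gives $\Lambda_{l}\leq\lambda$ for all $l\leq k$.

Now let the output be made after $l$ tunings, and set it to zero outside $J$. With high probability $\|x\|^{2}\leq4m_{2}N$. If $\|\widehat{x}\|^{2}>16m_{2}N$, the squared error on $J$ then exceeds $4m_{2}N\geq\cM_{J}(\lambda)$. Otherwise Lemma \ref{le:key} applies to $v=\widehat{x}$ and gives
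\[
\|(\widehat{x}-x)_{J}\|^{2}\geq\cM_{J}(\Lambda_{l})-\epsilon'N\geq\cM_{J}(\lambda)-\epsilon'N .
\]
This proves both statements for perturbed signals.

It remains to remove the perturbation. Fix $N$, an algorithm and $b>0$. The algorithm consists of finitely many Borel maps between Euclidean spaces. By the theorems of Lusin and Tietze, they can be replaced by continuous maps so that the run on the unperturbed signal changes with probability at most $b$. The output of the new algorithm is a continuous function of the signal and of $\PP$. So the set of pairs $(x,\PP)$ that violate the claimed inequality is open. By Fatou's lemma, its probability for the unperturbed signal is at most the lower limit, as $\tau\to0$, of its probability for the perturbed signal. Our bound on the latter depends neither on $\tau$ nor on the algorithm. Letting $b\to0$ completes the proof.
\end{proof}

\begin{remark}
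The assumption of a continuous part cannot simply be dropped. Suppose that the entries take finitely many values and $x\neq0$. Then almost surely $x$ is the only candidate satisfying $\langle x^{0},x-x^{0}\rangle=0$, and exhaustive search needs no tuning. Some assumption on $A$ is also needed, since with spatially coupled matrices AMP succeeds for every $\delta>\rho$ \cite{KMSSZ,DJM}.
\end{remark}

In the presence of noise, no continuous part is required.

\begin{theorem}\label{th:noise}
Let $A$ have i.i.d.\ $N(0,1/M)$ entries, with $M/N\to\delta\in(0,\infty)$. Let $x$ have i.i.d.\ entries with a fixed law of finite second moment. Let $y=Ax+\sigma z$, where $\sigma>0$ is fixed, $z$ is standard Gaussian, and $A,x,z$ are independent. Suppose that
\begin{equation}\label{eq:noisy}
\lambda\bigl(\mmse(\lambda)+\delta\sigma^{2}\bigr)>\delta .
\end{equation}
For every $\epsilon>0$ there is $c>0$ such that every algorithm that receives only $y$ and makes at most $cN$ adaptive products with $A$ and $A^{\ast}$ satisfies $\frac1N\|\widehat{x}-x\|^{2}\geq\mmse(\lambda)-\epsilon$ with high probability.
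\end{theorem}

\begin{proof}
Fix a large integer $n$. Let $A'$ be an $M\times nM$ matrix with i.i.d.\ $N(0,1/M)$ entries, and let $x'\in\R^{nM}$ have i.i.d.\ $N(0,\sigma^{2}/n)$ entries, independent of each other and of the rest. Consider the noiseless problem with matrix $[A,A']$ and the admissible signal $(x,x')$. For this problem the hypothesis of Theorem \ref{th:lower}(i) reads
\[
\lambda\Bigl(\mmse(\lambda)+\frac{\delta\sigma^{2}}{1+\lambda\sigma^{2}/n}\Bigr)>\delta ,
\]
which holds for large $n$ by (\ref{eq:noisy}). A product with $A$ or $A^{\ast}$ costs one product with the enlarged matrix or its transpose. The data are $Ax+A'x'=Ax+\varsigma z$, where $\varsigma^{2}=\|x'\|^{2}/M$ and $z$ is standard Gaussian and independent of $(A,x,\varsigma)$.

Let $b(\varsigma)$ be the probability that the given algorithm violates the claim at noise level $\varsigma$. Theorem \ref{th:lower}(i), with $J=\{1,\dots,N\}$, gives $\E b(\varsigma)\to0$. By Chebyshev's inequality, $|\varsigma^{2}/\sigma^{2}-1|\leq2/\sqrt{M}$ with probability at least $1/2$. So some value $\varsigma_{0}$ in this range has $b(\varsigma_{0})\leq2\E b(\varsigma)$. The likelihood ratio of $N(0,\sigma^{2}I_{M})$ to $N(0,\varsigma_{0}^{2}I_{M})$ has second moment
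\[
\bigl(1-(\sigma^{2}/\varsigma_{0}^{2}-1)^{2}\bigr)^{-M/2}=O(1).
\]
The Cauchy--Schwarz inequality gives $b(\sigma)\leq C\sqrt{b(\varsigma_{0})}\to0$.
\end{proof}

\begin{remark}\label{re:amp}
Let $\lambda_{\infty}$ be the smallest $\lambda$ that gives equality in (\ref{eq:noisy}). By state evolution \cite{BM}, AMP with Lipschitz approximations of the posterior mean reaches error $\mmse(\lambda_{\infty})+\epsilon$ in a number of iterations independent of $N$. Let $\lambda_{\ast}(\delta)$ be the infimum of the $\lambda$ that satisfy (\ref{eq:noisy}). The numbers $\lambda_{\infty}$ and $\lambda_{\ast}(\delta)$ are where the continuous function $\lambda\mmse(\lambda)/(1-\lambda\sigma^{2})$ on $[0,\sigma^{-2})$ first reaches and first exceeds $\delta$, assuming that $X$ is not constant. They agree except at the jumps of the monotone function $\lambda_{\ast}$. So Theorem \ref{th:noise} is sharp for all but countably many $\delta$.
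\end{remark}

\subsection{Matching algorithms and the sharp threshold}

The next lemma shows that Theorem \ref{th:lower}(ii) is attained. It is the state evolution of \cite{RSF,Tak20} in the noiseless case. We include a proof, which uses the sufficient statistic viewpoint of \cite{Tak22}.

\begin{lemma}\label{le:se}
Let $x$ be admissible with i.i.d.\ entries. For every fixed $k$, Algorithm 1 satisfies $\frac1N\|\widehat{x}^{k}-x\|^{2}\to\mmse(\lambda_{k})$ in probability.
\end{lemma}

\begin{proof}
By Lemma \ref{le:mmse}(a), the sequence $\lambda_{k}$ is positive and nondecreasing, and hence $\alpha_{k}<1$. Put $h^{k}=x-u^{k}$ and $L=\delta^{-1}(I-\PP)-I$. Then $r^{k}=x+Lh^{k}$.

Let $Z_{0},Z_{1},\dots$ be centered jointly Gaussian variables, independent of $X$, with $\E Z_{i}Z_{j}=1/\lambda_{\max(i,j)}$. Put $\widehat{X}_{j}=\psi_{\lambda_{j}}(X+Z_{j})$, $H_{0}=X$ and $H_{j+1}=(X-\widehat{X}_{j}+\alpha_{j}Z_{j})/(1-\alpha_{j})$. The differences $Z_{i}-Z_{j}$ with $i\leq j$ are independent of $(X,Z_{j})$. So $\widehat{X}_{j}$ is the conditional mean of $X$ given $X+Z_{0},\dots,X+Z_{j}$. For $i\leq j$ this gives $\E(X-\widehat{X}_{j})Z_{i}=-\mmse(\lambda_{j})$, and hence $\E H_{j+1}Z_{i}=0$. The last identity also holds for $i>j$, because $Z_{i}$ is then a multiple of $Z_{j}$ plus an independent variable. For $i\leq j+1$, the variable $X-H_{i}$ is a function of the same observations, so $\E H_{j+1}H_{i}=\mmse(\lambda_{j})/(1-\alpha_{j})$. In summary,
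\begin{equation}\label{eq:gram}
\E H_{i}Z_{j}=0,\qquad \E H_{i}H_{j}=\frac{\delta}{(1-\delta)\lambda_{\max(i,j)}}\qquad\text{for all }i,j .
\end{equation}

We claim that the rows of $(x,Lh^{0},\dots,Lh^{k})$ are i.i.d.\ copies of $(X,Z_{0},\dots,Z_{k})$, up to errors of norm $o(\sqrt N)$ in probability. Such errors are preserved by $\psi_{\lambda}$, which is continuous and has linear growth. Indeed $|\psi_{\lambda}(r)-r|\leq\E|X-r|$, because the posterior weight decreases with $|X-r|$. So the claim implies the lemma.

Let $K$ be the span of $h^{i}$ and $Lh^{i}$ for $i\leq k$, and let $h\in K^{\perp}$ be determined by these vectors. By Lemma \ref{le:cond}, $\langle h,Lh\rangle=o(\|h\|^{2})$ and $\|Lh\|^{2}=(\frac{1-\delta}{\delta}+o(1))\|h\|^{2}$. Moreover, the component of $Lh$ orthogonal to $h$ has a uniform direction in a subspace of bounded codimension. Therefore
\begin{equation}\label{eq:fresh}
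Lh=\sqrt{\tfrac{1-\delta}{\delta N}}\;\|h\|\,g+o(\|h\|)
\end{equation}
with a fresh standard Gaussian vector $g$. The same argument with $K=\{0\}$ and $h=x$ proves the claim for $k=0$.

Assume the claim for $k$, and put $h=h^{k+1}-(\lambda_{k}/\lambda_{k+1})h^{k}$. If $\lambda_{k+1}=\lambda_{k}$, then $\|h\|=o(\sqrt N)$ by (\ref{eq:gram}), and the claim follows for $k+1$. Otherwise $\lambda_{0}<\dots<\lambda_{k+1}$, so the limiting Gram matrix of the vectors spanning $K$ is nonsingular. Then (\ref{eq:gram}) gives $\|P_{K}h\|=o(\sqrt N)$. By (\ref{eq:fresh}), up to the allowed error, $Lh^{k+1}$ is $(\lambda_{k}/\lambda_{k+1})Lh^{k}$ plus fresh Gaussian noise of variance $1/\lambda_{k+1}-\lambda_{k}/\lambda_{k+1}^{2}$. This is the required covariance.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $A$ be as in Definition \ref{de:alg} and let $0<\rho<1$. Let the entries of $x$ be i.i.d., equal to zero with probability $1-\rho$ and otherwise drawn from a fixed absolutely continuous law with finite second moment.

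(i) If $\delta<\delta_{\ast}$, there are $c,\epsilon_{0}>0$ such that every algorithm with at most $cN$ tunings or products has $\|\widehat{x}-x\|\geq\epsilon_{0}\|x\|$ with high probability. If also $\delta>\rho$, then $N$ tunings and unlimited computation recover $x$ exactly with high probability.

(ii) If $\delta>\delta_{\ast}$, there are $k_{0}$ and $q<1$, independent of $N$, and an algorithm with the following property. With high probability, for all $j\geq0$ simultaneously, its error after $k_{0}+j$ tunings is at most $q^{j}\|x\|$. Between tunings it uses only linear combinations, entrywise functions and hard thresholding.
\end{theorem}

\begin{proof}
Since only the law of $\cN$ matters, we may write $\cN=\ker G$ for a standard Gaussian $M\times N$ matrix $G$. Let $S$ be the support of $x$, and let $G_{T}$ denote the columns of $G$ indexed by $T$.

(i) The lower bound follows from Theorem \ref{th:lower}(i). The $N$ coordinate queries reveal $\PP$. If $\delta>\rho$, then $|S|<M$ with high probability. In that case, almost surely $G_{S}$ is injective and $Gx$ is outside the range of $G_{T}$ for every $T\not\supset S$ with $|T|\leq|S|$. So $x$ is the unique sparsest point of $x^{0}+\cN$.

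(ii) By \cite{WV}, $\limsup_{\lambda\to\infty}\lambda\mmse(\lambda)$ is at least the R\'enyi information dimension of $X$, which is $\rho$. Hence $\delta>\rho$. With high probability $\|G\|\leq3\sqrt N$. For fixed $T$ with $|T|<M$, the least singular value of $G_{T}$ is at least $\sqrt M-\sqrt{|T|}-t$ except with probability $e^{-t^{2}/2}$ \cite[Chapter 9]{FR}. Take a union bound over the sets $T\supset S$ with $|T\setminus S|\leq3bN$, for a small constant $b>0$. Since $\|Gv\|\leq\|G\|\,\|v-\PP v\|$, we find $\mu>0$ such that, with high probability,
\begin{equation}\label{eq:rsc}
\|\PP v\|^{2}\leq(1-\mu)\|v\|^{2}\quad\text{whenever }v\text{ has at most }3bN\text{ nonzero entries outside }S .
\end{equation}
Choose $b'\in(0,b)$ so small that $q=\bigl(1+\sqrt{b'/(b-b')}\bigr)\sqrt{1-\mu}<1$.

As $\delta>\delta_{\ast}$, the map $F$ has no fixed point. So $\lambda_{k}\to\infty$ and $\mmse(\lambda_{k})\to0$. Run Algorithm 1 for $k_{0}$ tunings and put $T_{0}=\{i:|\widehat{x}_{i}^{k_{0}}|>a\}$. The symmetric difference of $T_{0}$ and $S$ has size at most
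\[
\#\{i:0<|x_{i}|\leq2a\}+\|\widehat{x}^{k_{0}}-x\|^{2}/a^{2}.
\]
By Lemma \ref{le:se}, this is at most $b'N$ with high probability, if first $a$ is chosen small and then $k_{0}$ large.

We finish with tuning and hard thresholding on an enlarged support, in the manner of \cite{JTK}. Start from $u=0$ and repeat the following step. Compute $v=x^{0}+\PP u$. Let $T$ be the union of $T_{0}$ and the positions of the $\lceil bN\rceil$ largest entries of $|v|$ outside $T_{0}$. Replace $u$ by $v_{T}$, extended by zero.

Since $v-x=\PP(u-x)$, (\ref{eq:rsc}) gives $\|v-x\|\leq\sqrt{1-\mu}\,\|u-x\|$. The set $S'=S\setminus T$ has at most $b'N$ elements. The set $T\setminus(T_{0}\cup S)$ has at least $(b-b')N$ elements. On it $v$ equals $v-x$, and the entries of $|v|$ are at least as large as those on $S'$. Hence $\|v_{S'}\|^{2}\leq\frac{b'}{b-b'}\|v-x\|^{2}$, and
\[
\|v_{T}-x\|\leq\|(v-x)_{T\cup S'}\|+\|v_{S'}\|\leq q\,\|u-x\| .\qedhere
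\]
\end{proof}

\begin{remark}
The feedback step of \cite{LLMi,HLS} is a least squares problem on the current support. If it is computed by $n$ iterations of a Krylov method, then $k$ outer iterations cost $O(kn)$ products. The schedule $f(k)=k^{2}$ favored in \cite{HLS} allows at most $\sqrt M$ outer iterations, so Theorem \ref{th:sharp}(i) applies to it whenever $n=o(\sqrt N)$. An exact solve that reads a constant fraction of the columns of $A$ is not covered.
\end{remark}

\section{A numerical example}

Consider Gaussian sparse vectors, whose nonzero entries are standard normal. Let $g_{0}$ be $1-\rho$ times the $N(0,1)$ density, and let $g_{1}$ be $\rho$ times the $N(0,1+\lambda)$ density. Conditioning on whether $X=0$ gives
\begin{equation}\label{eq:bg}
\lambda\mmse(\lambda)=\frac{\rho\lambda}{1+\lambda}+\Bigl(\frac{\lambda}{1+\lambda}\Bigr)^{2}\int_{\R}t^{2}\,\frac{g_{0}(t)g_{1}(t)}{g_{0}(t)+g_{1}(t)}\,dt .
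\end{equation}
For large $\lambda$, the integral over $[-1,1]$ is at least a constant times $\lambda^{-1/2}$, while the first term is $\rho-O(1/\lambda)$. So $\delta_{\ast}>\rho$ for every $\rho\in(0,1)$. For every density there is thus an interval of ratios $\delta$ on which the number of products needed is $\Theta(N)$.

Numerical quadrature of (\ref{eq:bg}) at $\lambda=15$ gives the following rounded values, each a lower estimate of $\delta_{\ast}$. They are not used in any proof.
\begin{center}
\begin{tabular}{cccc}
\hline
$\rho$ & $0.20$ & $0.32$ & $0.40$\\
$15\mmse(15)$ & $0.355$ & $0.503$ & $0.588$\\
\hline
\end{tabular}
\end{center}
The Gaussian experiments of \cite{HLS} use $M/N=1/2$. At this ratio and as $N\to\infty$, signals with about $0.64M$ nonzero entries already need $\Omega(N)$ products, although they remain identifiable up to $M-1$ nonzero entries. We have not estimated the constant $c$, so this is an asymptotic statement only.

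Formula (\ref{eq:bg}) also gives the optimal speed above the threshold. By dominated convergence, $\lambda\mmse(\lambda)\to\rho$ as $\lambda\to\infty$. For $\delta>\delta_{\ast}$ it follows that $\lambda_{k+1}/\lambda_{k}\to\delta(1-\rho)/(\rho(1-\delta))$. Let first $N\to\infty$ and then $\epsilon\to0$. By Theorem \ref{th:lower}(ii) and Lemma \ref{le:se}, the least number of tunings that achieves mean square error $\epsilon$ is
\[
(1+o(1))\,\frac{\log(1/\epsilon)}{\log\dfrac{\delta(1-\rho)}{\rho(1-\delta)}} .
\]

\section{Conclusions}

For rotation invariant real matrices and i.i.d.\ sparse signals of finite variance whose nonzero values have a density, the number of null space tunings needed for recovery has a sharp threshold at $\delta_{\ast}$. Above it, linear convergence is possible. Below it, every algorithm needs $\Omega(N)$ products, whatever it computes between them. The best asymptotic error after each fixed number of tunings is given by the recursion (\ref{eq:se}). For Gaussian matrices the lower bound extends to noisy data and all signal laws of finite variance. The best constant in the bound $\Omega(N)$, the critical case $\delta=\delta_{\ast}$, and structured matrices such as partial Fourier matrices are left open.

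\end{document}
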